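# Pooled Cross-Data-Matrix Estimation of a Dominant Eigenvalue for High-Dimension, Low-Sample-Size Data and its Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider high-dimension, low-sample-size (HDLSS) data whose largest eigenvalue dominates, in the sense that $\delta=(\sum_{k\ge2}\lambda_k^2)^{1/2}/\lambda_1\to0$. At a fixed sample size $n$, the noise-reduction (NR) estimator of $\lambda_1$ needs the length of the noise to concentrate. The cross-data-matrix (CDM) estimator does not, but its asymptotic variance is larger. We remove this trade-off by pooling cross data matrices. Let $n\ge5$ be fixed or growing, let the standardized first principal component score have a fixed continuous distribution, and assume only second moments. The new estimator then equals the sample variance of the true first scores up to a relative error $O_p(\delta\tau_n)$, where $n\tau_n$ is the expected maximum of $n$ squared standardized scores. No estimator has an error of smaller order over this class. For Gaussian first scores and fixed $n\ge5$, the limit is $\chi^2_{n-1}/(n-1)$, which has the least variance among pivotal limits with mean one. For $n=4$ this limit is unattainable, and we determine the least variance. As an application, we weaken the conditions for a confidence interval of the first contribution ratio.

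## 1 Introduction

When the dimension $p$ far exceeds the sample size $n$, the noise accumulated over the coordinates distorts the sample eigenvalues. Hall et al. (2005) and Jung and Marron (2009) described this for $p\to\infty$ with $n$ fixed. Yata and Aoshima (2010, 2012) proposed two corrections, the CDM and NR methodologies. For fixed $n$ and a dominant eigenvalue, Ishii et al. (2014a) proved that the NR estimator reproduces the sample variance of the first scores, provided that the squared length of the noise concentrates. Ishii et al. (2014b) dropped that proviso by using the CDM estimator, at the price of a larger asymptotic variance. Their Theorem 2.2 is the result that we improve.

To our knowledge, later work has left this trade-off in place. Ishii et al. (2016) treated fixed and growing $n$ under a concentration condition. The asymptotic normality of the CDM estimator in Wang et al. (2020) requires $n\to\infty$. Nakayama (2026) gave high-probability bounds for both methods under independent sub-Gaussian components, and there too the CDM estimator approximates only a split-sample quantity. That paper lists repeated splitting, finite-moment versions, sharper dependence on $n$ and minimax lower bounds as open problems. We address these for one dominant eigenvalue. Unlike several of the papers above, we do not treat multiple spikes of comparable size.

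Our construction borrows two ideas. The use of many splits goes back to the extended CDM methodology of Yata and Aoshima (2013). The principle that off-diagonal entries determine a low-rank part is classical in factor analysis; see Anderson and Rubin (1956) and the non-iterative estimator of Ihara and Kano (1986). It also underlies the heteroskedastic PCA of Zhang et al. (2022) and the short-panel analysis of Fortin et al. (2023), who assume block-dependent errors. In our problem an unknown mean vector must be eliminated together with the diagonal, and the noise may depend on the scores.

Let $X=[x_1,\dots,x_n]$ have i.i.d. columns in $\mathbb R^p$ with unknown mean $\mu$ and covariance matrix $\Sigma=H\Lambda H^T$. Here $H=[h_1,\dots,h_p]$ is orthogonal and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_1\ge\dots\ge\lambda_p\ge0$ and $\lambda_1>0$. Write
$$x_j=\mu+\sqrt{\lambda_1}\,z_jh_1+y_j,\qquad h_1^Ty_j=0 .$$
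The *first score* $z_j$ has mean zero and variance one. The *noise* $y_j$ has mean zero and is uncorrelated with $z_j$. Put $\mathbf 1=(1,\dots,1)^T$, $P_n=I_n-\mathbf 1\mathbf 1^T/n$, $z=(z_1,\dots,z_n)^T$, $z_o=P_nz$ and
$$s_z^2=\frac{\|z_o\|^2}{n-1},\qquad \delta=\frac{(\sum_{k\ge2}\lambda_k^2)^{1/2}}{\lambda_1},\qquad \tau_n=\frac1nE\Big(\max_{j\le n}z_j^2\Big)\in[1/n,1].$$
Thus $\lambda_1s_z^2$ is the estimator that one would use if $h_1$ were known. The dual sample covariance matrix is $S_D=P_nX^TXP_n/(n-1)$, and $e_1,e_2,\dots$ are standard basis vectors. The population and $n$ may depend on $p$, and limits are taken as $p\to\infty$.

Section 2 introduces the estimator, gives its expansion and establishes its optimality. Section 3 treats confidence intervals, and Section 4 compares asymptotic variances. The proofs are in the Appendix.

## 2 Estimation of the Largest Eigenvalue and its Optimality

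### 2.1 Noise-Reduction and Cross-Data-Matrix Estimators

Let $\hat\lambda_1$ be the largest eigenvalue of $S_D$. The NR estimator is $\tilde\lambda_1=\hat\lambda_1-\{\mathrm{tr}(S_D)-\hat\lambda_1\}/(n-2)$. Next, split $X$ into $X_1$ and $X_2$, with $n_1=\lceil n/2\rceil$ and $n_2=n-n_1$ columns. The CDM estimator $\acute\lambda_1$ is the largest singular value of $P_{n_1}X_1^TX_2P_{n_2}/\sqrt{(n_1-1)(n_2-1)}$. Let $s_{(i)}^2$ be the sample variance of the first scores in $X_i$. In our notation, the conditions of Ishii et al. (2014b) are

**(A-i)** $\delta\to0$;

**(A-ii)** $\mathrm{Var}(\|y_1\|^2)/\lambda_1^2\to0$.

**Theorem 2.1** (Ishii et al., 2014a,b). *Fix $n\ge4$. Assume (A-i), that all standardized principal components have uniformly bounded fourth moments, and that $P(\lim_{p\to\infty}s_{(i)}\ne0)=1$ for $i=1,2$. Then*
$$\acute\lambda_1/\lambda_1=s_{(1)}s_{(2)}+o_p(1).$$
*If (A-ii) also holds, then $\tilde\lambda_1/\lambda_1=s_z^2+o_p(1)$.*

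For Gaussian first scores, Ishii et al. (2014b) rescaled $\acute\lambda_1$ so that its limit has mean one. The variance of that limit is
$$\frac{(n_1-1)(n_2-1)}{4}\prod_{i=1}^2\frac{\Gamma\{(n_i-1)/2\}^2}{\Gamma(n_i/2)^2}-1, \tag{2.1}$$
which exceeds $\mathrm{Var}(s_z^2)=2/(n-1)$.

### 2.2 Pooled Cross-Data-Matrix Estimator

For $l<m$, let $P_{lm}$ be the orthogonal projection onto $\{v\in\mathbb R^n:v_l=v_m=0,\ \mathbf 1^Tv=0\}$, and put
$$g_{lm}=P_{lm}X^T(x_l-x_m).$$
This vector represents the cross data matrix of the split into $\{l,m\}$ and the other $n-2$ observations. It involves neither $\mu$ nor any $\|y_j\|^2$, and its signal part is parallel to $P_{lm}z_o$. We therefore look for one vector whose projections are nearly parallel to all the $g_{lm}$. Define
$$M=\sum_{l<m}\big(\|g_{lm}\|^2P_{lm}-g_{lm}g_{lm}^T\big),$$
and let $\check u$ be a unit eigenvector for the smallest eigenvalue of $M$ on $\mathbf 1^\perp$. The *pooled CDM estimator* is
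$$\check\lambda_1=\frac{\sum_{l<m}(\check u_l-\check u_m)\,\check u^Tg_{lm}}{(n-1)\sum_{l<m}(\check u_l-\check u_m)^2\|P_{lm}\check u\|^2}, \tag{2.2}$$
with $\check\lambda_1=0$ if the denominator vanishes. It needs one $n\times n$ eigen-decomposition and has no tuning parameter.

We use one condition on the first scores.

**(B)** $\lim_{\eta\downarrow0}\limsup_{p\to\infty}P(|z_1-z_2|\le\eta)=0$. If $n$ is unbounded, then in addition $z_1^2$ is uniformly integrable in $p$.

Every continuous score distribution that does not depend on $p$ satisfies (B). Our main result is the following.

**Theorem 2.2.** *Let $n\ge5$ be fixed or vary arbitrarily with $p$. Under (A-i) and (B),*
$$\frac{\check\lambda_1}{\lambda_1}=s_z^2\,\{1+O_p(\delta\tau_n)\}.$$

**Corollary 2.1.** *Let $n\ge5$ be fixed or vary with $p$, and let $z_1\sim N(0,1)$. Under (A-i), $\check\lambda_1/\lambda_1=s_z^2+O_p(\delta n^{-1}\log n)$ and*
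$$\sup_x\big|P\{(n-1)\check\lambda_1/\lambda_1\le x\}-P(\chi^2_{n-1}\le x)\big|\to0 .$$

**Remark 2.1.** For fixed $n$, the non-degeneracy assumption of Theorem 2.1 implies (B), because
$$P(|z_1-z_2|\le\eta)^{n_1}\le\sup_aP(|z_1-a|\le\eta)^{n_1}\le P(s_{(1)}^2\le2\eta^2).$$
For $n\ge5$, Theorem 2.2 thus gives the conclusion known for the NR estimator under the assumptions used for the CDM estimator. It also removes the fourth moments and supplies a rate.

**Remark 2.2.** The proof applies to every sequence of populations and sample sizes, so the bound is uniform. For each continuous score distribution $F$ and each $\epsilon>0$, there are $c,C>0$ such that
$$P\big(|\check\lambda_1/\lambda_1-s_z^2|>C\delta\tau_ns_z^2\big)\le\epsilon \tag{2.3}$$
for all $n\ge5$, all $p$, and all populations with $z_1\sim F$ and $\delta\le c$. Otherwise, counterexamples with $c=1/k$ and $C=k$ would form a sequence violating Theorem 2.2.

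### 2.3 Lower Bounds

Below, $T$ denotes an arbitrary estimator based on $X$.

**Theorem 2.3.**

*(i) Let $F$ be continuous with mean zero and variance one, and let $n,p\ge2$ and $0<\delta_0<1$. There are two populations with $z_1\sim F$ and $\delta\le\delta_0$ such that every $T$ satisfies, in at least one of them,*
$$P\big(|T/\lambda_1-s_z^2|\ge\delta_0\tau_ns_z^2/9\big)\ge1/4 .$$

*(ii) Fix $n\ge2$ and any sequence $\Lambda$ with $\lambda_1>\lambda_2>0$. No $T$, even one that uses $\Lambda$, satisfies $T/\lambda_1=s_z^2+o_p(\min\{\delta,1\})$ for the populations $N_p(0,H\Lambda H^T)$ along all sequences $H$. The same is true on every subsequence.*

*(iii) Fix $n\ge2$ and a score distribution $F$ with an atom. No $T$ satisfies $T/\lambda_1=s_z^2+o_p(1)$ along all sequences of populations with (A-i) and $z_1\sim F$.*

**Remark 2.3.** Part (i) matches (2.3), so $\delta\tau_n$ is the minimax order of the remainder for each continuous $F$, jointly in $n\ge5$ and small $\delta$. The sharpness in $n$ refers to our class, in which higher moments of the noise are unrestricted. Part (ii) shows that at fixed $n$ the expansion $s_z^2+o_p(1)$ requires (A-i), even for Gaussian data. Part (iii) shows that (B) cannot be dropped.

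It remains to ask whether a limit better than $\chi^2_{n-1}/(n-1)$ exists, and what happens at $n=4$. Fix $n$. We call $T$ *pivotal* if $T/\lambda_1$ has one and the same limit distribution along all sequences of populations that satisfy (A-i), $z_1\sim N(0,1)$ and the fourth-moment condition of Theorem 2.1. The rescaled CDM estimator is an example.

For $n=4$, let
$$b_1=\tfrac12(1,1,-1,-1)^T,\qquad b_2=\tfrac12(1,-1,1,-1)^T,\qquad b_3=\tfrac12(1,-1,-1,1)^T,$$
and define $\hat V\in\mathbb R^3$ by $\hat V_k=\|Xb_k\|^2-\frac13\sum_{i=1}^3\|Xb_i\|^2$. On the circle $\{\theta\in\mathbb R^3:\sum_k\theta_k=0,\ \|\theta\|=1\}$, with arc length $d\theta$, put
$$J_r(\theta)=\int_{-\min_k\theta_k}^\infty\frac{t^{-r-3/2}\,dt}{\sqrt{(t+\theta_1)(t+\theta_2)(t+\theta_3)}},\qquad \rho=\frac{\int J_0\,d\theta}{\int J_1^2/J_2\,d\theta}.$$
Finally, let $T_4=\rho\,\|\hat V\|\,(J_1/J_2)(\hat V/\|\hat V\|)$ if the entries of $\hat V$ are distinct, and $T_4=0$ otherwise.

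**Theorem 2.4.** *Fix $n\ge4$. Among pivotal estimators whose limit has mean one, the least variance of the limit is*
$$v_n=\frac2{n-1}\quad(n\ge5),\qquad v_4=\frac{5\rho}3-1 .$$
*It is attained by $\check\lambda_1$ for $n\ge5$ and by $T_4$ for $n=4$. Moreover, $2/3<v_4\le2\pi^2/9-1$.*

**Remark 2.4.** Since $\mathrm{Var}(\chi_3^2/3)=2/3$, no estimator satisfies Theorem 2.2 or Corollary 2.1 at $n=4$. Nevertheless, $T_4$ improves on (2.1), which there equals $\pi^2/4-1$.

## 3 Application

Choose $0<a<b$ with $P(a\le\chi^2_{n-1}\le b)=1-\alpha$. Under the conditions of Corollary 2.1, the interval $[(n-1)\check\lambda_1/b,\ (n-1)\check\lambda_1/a]$ covers $\lambda_1$ with probability tending to $1-\alpha$.

For the contribution ratio $\lambda_1/\mathrm{tr}(\Sigma)$ we also need $\kappa=\sum_{k\ge2}\lambda_k$, which we estimate by $\check\kappa=\mathrm{tr}(S_D)-\check\lambda_1$. We assume

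**(C)** $\kappa>0$ and $\{\mathrm{Var}(\|y_1\|^2)+\sum_{k\ge2}\lambda_k^2\}/\kappa^2\to0$.

**Theorem 3.1.** *Let $n\ge5$ be fixed or vary with $p$, and let $z_1\sim N(0,1)$. Under (A-i) and (C),*
$$P\left(\frac{(n-1)\check\lambda_1}{b\check\kappa+(n-1)\check\lambda_1}\le\frac{\lambda_1}{\mathrm{tr}(\Sigma)}\le\frac{(n-1)\check\lambda_1}{a\check\kappa+(n-1)\check\lambda_1}\right)\to1-\alpha .$$

**Remark 3.1.** The form of this interval is due to Ishii et al. (2014b), who used the NR estimator and assumed (A-i), (A-ii) and $\liminf\kappa/\lambda_1>0$. Those assumptions imply (C), and the converse fails. For example, let $\lambda_1=p^{2/3}$, and let $y_1$ be a standard Gaussian vector in $h_1^\perp$ multiplied by $(1\pm p^{-1/6})^{1/2}$, with an independent fair sign. Then $\mathrm{Var}(\|y_1\|^2)\asymp p^{5/3}$, so (A-i) and (C) hold but (A-ii) does not.

## 4 Comparisons of the Estimators

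Table 1 evaluates (2.1) and Theorem 2.4. The entries come from the formulas, and no simulation is involved. They are variances of limit distributions; we make no claim about convergence of moments.

**Table 1.** Asymptotic variances under (A-i) with Gaussian first scores.

| $n$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Rescaled CDM | 1.467 | 1.000 | 0.621 | 0.388 | 0.281 |
| $T_4$ or $\check\lambda_1$ | at most 1.194 | 0.500 | 0.400 | 0.286 | 0.222 |

Ishii et al. (2014b) simulated the case $n=10$, $\lambda_1=p^{2/3}$, $\lambda_2=p^{1/3}$ and $\lambda_3=\dots=\lambda_p=1$, with Gaussian first scores and multivariate $t$ noise. Condition (A-ii) fails there. Corollary 2.1 still applies, and gives the limit $\chi_9^2/9$ with remainder $O_p(p^{-1/6})$.

## A Appendix

Let $W$ be the $n\times n$ matrix with $W_{ij}=y_i^Ty_j/\lambda_1$ for $i\ne j$ and $W_{ii}=0$. When $z_o\ne0$, put
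$$u=\frac{z_o}{\|z_o\|},\qquad \Delta=\frac{P_nWP_n}{\|z_o\|^2},\qquad \omega=\frac{\|W\|_F}{\|z_o\|^2},\qquad r=\frac{\check\lambda_1}{\lambda_1s_z^2},$$
where $\|\cdot\|_F$ is the Frobenius norm. Write $d=e_l-e_m$. Since $P_{lm}$ annihilates $\mathbf 1$, $e_l$ and $e_m$, we have
$$g_{lm}=\lambda_1\|z_o\|^2\,P_{lm}(uu^T+\Delta)d .$$
Neither $\check u$ nor $r$ changes when $X$ is rescaled. In Lemmas A.1 and A.2 we therefore take $\lambda_1\|z_o\|^2=1$, so that $r=(n-1)\check\lambda_1$. Unmarked sums in their proofs run over $l<m$, and $M_0$ is the value of $M$ at $\Delta=0$. Note that $M_0u=0$.

The sign of $\check u$ does not affect (2.2). Hence we may write $\check u=u\cos\phi+w\sin\phi$, where $\phi\in[0,\pi/2]$ and $w$ is a unit vector orthogonal to $u$ and $\mathbf 1$. We have $M\check u=\nu\check u$ with $\nu\le u^TMu$. Multiplying by $w^T$ gives
$$\|\check u-u\|\le\sqrt2\sin\phi\le\frac{\sqrt2\,|w^TMu|}{w^TMw-u^TMu}, \tag{A.1}$$
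provided that the denominator is positive.

**Lemma A.1.** *For $n\ge5$ and $\eta>0$ there are $c,C>0$, depending only on $n$ and $\eta$, such that $|r-1|\le C\omega$ whenever $\min_{i\ne j}|u_i-u_j|\ge\eta$ and $\omega\le c$.*

*Proof.* For $v\perp\mathbf 1$,
$$v^TM_0v=\sum(u_l-u_m)^2\big\{\|P_{lm}u\|^2\|P_{lm}v\|^2-(u^TP_{lm}v)^2\big\}. \tag{A.2}$$
Suppose that this vanishes. Then for each pair $l<m$ the points $(u_j,v_j)$, $j\ne l,m$, are collinear. As $n\ge5$, every triple of indices avoids some pair. Thus all $n$ points lie on one non-vertical line, and $v$ is a multiple of $u$.

By compactness, $w^TM_0w$ is therefore bounded below by a positive constant depending only on $n$ and $\eta$. Since $\|M-M_0\|_F\le C\omega$ for $\omega\le1$, (A.1) gives $\|\check u-u\|\le C\omega$ for small $\omega$. The numerator and denominator of $r$ are polynomials in $(\check u,u,\Delta)$. At $(u,u,0)$ both equal $\sum(u_l-u_m)^2\|P_{lm}u\|^2$, which is bounded away from zero. The claim follows. $\square$

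**Lemma A.2.** *There are absolute constants $c,C>0$ such that, if $a=\|u\|_\infty\le c$ and $\omega\le c$, then*
$$|r-1|\le C\big(|u^T\Delta u|+\|\Delta u\|^2+a^2\omega\big).$$

*Proof.* Note that $a\ge n^{-1/2}$. For each pair $l<m$, let $Q=P_n-P_{lm}$, which is an orthogonal projection. For $v\perp\mathbf 1$,
$$\|Qv\|^2=v_l^2+v_m^2+\frac{(v_l+v_m)^2}{n-2}\le2(v_l^2+v_m^2).$$
Hence $\|Qv\|\le2\|v\|_\infty$ and $\sum\|Qv\|^2\le2n\|v\|^2$.

Put $\alpha=d^Tu$ and $\xi=\Delta d$, so that $|\alpha|\le2a$. From $\sum dd^T=nP_n$ we obtain
$$\sum\alpha^2=n,\quad\sum\|\xi\|^2\le n\omega^2,\quad\sum\alpha\xi=n\Delta u,\quad\sum(u^T\xi)^2=n\|\Delta u\|^2 .$$
Because $W$ has zero diagonal, $(P_nWP_n)_{ll}=-2(W\mathbf 1)_l/n+\mathbf 1^TW\mathbf 1/n^2$. Thus $\sum_{l=1}^n\Delta_{ll}^2\le9\omega^2/n$, and
$$\sum\|Q\xi\|^2\le4\sum(\Delta_{ll}^2+\Delta_{mm}^2+2\Delta_{lm}^2)\le40\omega^2. \tag{A.3}$$

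*Step 1: the direction.* Let a subscript $*$ denote multiplication by $P_{lm}$, so that $g_{lm}=\alpha u_*+\xi_*$. Expanding gives
$$Mu=\sum\big\{\alpha(u_*^T\xi_*)u_*+\|\xi_*\|^2u_*-\alpha\|u_*\|^2\xi_*-(u_*^T\xi_*)\xi_*\big\}.$$
In particular, $u^TMu\le n\omega^2$. To bound $w^TMu$, we use $|w^Tu_*|=|w^TQu|\le2a$, $|u_*^T\xi_*|\le|u^T\xi|+2a\|\xi\|$ and
$$\|u_*\|^2w^T\xi_*=w^T\xi-w^TQ\xi-\|Qu\|^2w^T\xi_* .$$
By the Cauchy–Schwarz inequality and (A.3), the four terms contribute at most
$$2na\omega,\qquad2na\omega^2,\qquad n\|\Delta u\|+\sqrt{40n}\,\omega+4na^2\omega,\qquad n\omega\|\Delta u\|+2na\omega^2,$$
respectively. Hence $|w^TMu|\le Cn(\|\Delta u\|+a\omega)$.

By (A.2),
$$w^TM_0w\ge\sum\alpha^2(1-8a^2-\|Qw\|^2)\ge n(1-16a^2).$$
The map $g\mapsto\{\|g\|^2\|w_*\|^2-(g^Tw_*)^2\}^{1/2}$ is a seminorm bounded by $\|g\|$. Minkowski's inequality therefore gives $(w^TMw)^{1/2}\ge(w^TM_0w)^{1/2}-\sqrt n\,\omega$. For $c\le1/8$ the denominator in (A.1) is at least $n/2$, and so
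$$b:=\|\check u-u\|\le C(\|\Delta u\|+a\omega)\le2C\omega. \tag{A.4}$$

*Step 2: the scale.* Put $v=\check u$, $\beta=d^Tv$ and $a'=a+b$, so that $\|v\|_\infty\le a'$. Then $r=A/B$, where
$$A=\frac1n\sum\beta\,v^T(P_n-Q)(\alpha u+\xi),\qquad B=\frac1n\sum\beta^2(1-\|Qv\|^2)\ge1-4a'^2 .$$
For small $c$ we have $B\ge1/2$. Moreover,
$$A-B=\{(u^Tv)^2-1\}+v^T\Delta v-\frac1n\sum\beta\,v^TQ\xi-\frac1n\sum\beta\big\{(\alpha-\beta)v^TQu+\beta\,v^TQ(u-v)\big\}.$$
We use $\sum\beta^2=n$, $\sum(\alpha-\beta)^2=nb^2$, $|\beta|\le2a'$ and (A.3). The four terms are then bounded in absolute value by
$$b^2,\qquad|u^T\Delta u|+2b\|\Delta u\|+b^2\omega,\qquad13aa'\omega,\qquad10a'^2b,$$
respectively. Now $aa'\omega\le a^2\omega+(a^2\omega^2+b^2)/2$ and $a'^2b\le2a^2b+2b^3$. Substituting (A.4) proves the lemma. $\square$

The next lemma makes up for the lack of independence between $z_j$ and $y_j$.

**Lemma A.3.** *For every sequence of populations and sample sizes,*
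$$\|W\|_F=O_p(n\delta),\qquad\|Wz_o\|^2=O_p(n^3\tau_n\delta^2),\qquad z_o^TWz_o=O_p(n^2\tau_n\delta).$$

*Proof.* Take $\lambda_1=1$ and let $\Sigma_y=E(y_1y_1^T)$, so that $\mathrm{tr}(\Sigma_y^2)=\delta^2$. The entries $W_{ij}$, $i<j$, are uncorrelated with mean zero and variance $\delta^2$. Hence
$$E\|W\|_F^2=E\|W\mathbf 1\|^2=\tfrac12E(\mathbf 1^TW\mathbf 1)^2=n(n-1)\delta^2. \tag{A.5}$$

Fix $K\ge2$, and set $t^2=Kn\tau_n$ and $\zeta_j=z_jI(|z_j|\le t)$. By Markov's inequality, $\zeta=z$ with probability at least $1-1/K$. Restricting $E\max_jz_j^2$ to the event that exactly one $|z_j|$ exceeds $t$, we get
$$E\{z_1^2I(|z_1|>t)\}\le2\tau_n .$$
Let $\psi=E(\zeta_1y_1)$ and $\Omega=E(\zeta_1^2y_1y_1^T)$. Since $E(z_1y_1)=0$, we have $\psi=-E\{z_1I(|z_1|>t)y_1\}$. The Cauchy–Schwarz inequality and $|\zeta_1|\le t$ give
$$\psi\psi^T\preceq2\tau_n\Sigma_y,\qquad\Omega\preceq Kn\tau_n\Sigma_y$$
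in the positive semidefinite order. Grouping terms by the number of shared indices, we obtain
$$E(\zeta^TW\zeta)^2\le n^4\|\psi\|^4+4n^3\psi^T\Omega\psi+2n^2\mathrm{tr}(\Omega^2)\le(4+8K+2K^2)n^4\tau_n^2\delta^2,$$
$$E\|W\zeta\|^2\le n^3\psi^T\Sigma_y\psi+n^2\mathrm{tr}(\Sigma_y\Omega)\le(2+K)n^3\tau_n\delta^2 .$$
As $K$ is arbitrary, the claims hold with $z$ in place of $z_o$.

Finally, $\bar z=\mathbf 1^Tz/n=O_p(n^{-1/2})$, so (A.5) gives
$$\|Wz_o-Wz\|=O_p(\sqrt n\,\delta),\qquad z_o^TWz_o-z^TWz=-\bar z(z+z_o)^TW\mathbf 1=O_p(n\delta).$$
These terms are absorbed because $n\tau_n\ge1$. $\square$

**Proofs of Theorem 2.2 and Corollary 2.1.** By passing to subsequences, it suffices to treat constant $n$ and $n\to\infty$.

Let $n$ be constant. By (B) and $E\|z_o\|^2=n-1$, both $1/\|z_o\|$ and $1/\min_{i\ne j}|u_i-u_j|$ are $O_p(1)$. Thus $\omega=O_p(\delta)=o_p(1)$. Lemma A.1 gives $r-1=O_p(\delta)=O_p(\delta\tau_n)$.

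Let $n\to\infty$. Uniform integrability gives $\|z_o\|^2/n\to1$ in probability. It also gives $\tau_n\to0$, since $\tau_n\le t^2/n+E\{z_1^2I(|z_1|>t)\}$ for every $t$. Markov's inequality and Lemma A.3 yield
$$\|u\|_\infty^2=O_p(\tau_n),\quad\omega=O_p(\delta),\quad\|\Delta u\|^2=O_p(\delta^2\tau_n),\quad u^T\Delta u=O_p(\delta\tau_n).$$
Lemma A.2 applies with probability tending to one and gives $r-1=O_p(\delta\tau_n)$.

For Gaussian scores, $\tau_n\asymp n^{-1}\log n$ and $\|z_o\|^2\sim\chi^2_{n-1}$. Therefore $(n-1)\check\lambda_1/\lambda_1=\|z_o\|^2+o_p(\sqrt n)$. The density of $\chi^2_{n-1}$ is at most $C/\sqrt n$, and the corollary follows. $\square$

Two of the lower bounds use populations whose noise hides the diagonal of $X^TX$. Fix $n$ and a score distribution $F$. Let $N$ be the largest power of two below $p$, and let $L=N^{1/4}$. A Hadamard matrix provides orthonormal $q_1,\dots,q_N\in\mathbb R^p$ with entries $\pm N^{-1/2}$ in positions $2,\dots,N+1$ and zeros elsewhere. Consider
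$$x_j=\mu+H\big(\sqrt\lambda\,z_je_1+\sigma_j\sqrt{D_j}\,q_{I_j}\big), \tag{A.6}$$
where $z_j\sim F$, $\sigma_j$ is a fair sign, $D_j$ is uniform on $[L,2L]$, and $I_j$ is uniform on $\{1,\dots,N\}$, all independently. For $\lambda$ bounded away from zero and large $p$, we have $\lambda_1=\lambda$ and $\delta=3/(2\lambda N^{1/4})\to0$. The standardized noise components in the eigenbasis $H$ are bounded by $\sqrt{4/3}$.

Let $f_j=P_ne_j$. Let $\Pi$ be the orthogonal projection, in the Frobenius inner product, onto the orthogonal complement of $\mathrm{span}\{f_1f_1^T,\dots,f_nf_n^T\}$.

**Lemma A.4.** *In (A.6), draw $H$ from Haar measure and $\mu$ from $N_p(0,p^2I_p)$, independently. There are Markov kernels $\mathcal K_p$ such that, for every $\lambda>0$ and $z\in\mathbb R^n$, the conditional law of $X$ given $z$ is at total variation distance $o(1)$ from $\mathcal K_p(\Pi(\lambda z_oz_o^T),\cdot)$.*

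*Proof.* The matrix $X$ is determined by $XP_n$ and the sample mean $\bar x$. Neither $XP_n$ nor $\bar x-\mu$ involves $\mu$, and $\|\bar x-\mu\|\le\sqrt\lambda|\bar z|+\sqrt{2L}=o(p)$. At a cost $o(1)$ in total variation, we may thus replace $\bar x$ by an independent $N_p(0,p^2I_p)$ vector.

By Haar invariance, $XP_n$ can be generated from $P_nX^TXP_n$ and independent randomness. With probability $1-O(1/N)$ the $I_j$ are distinct, and then
$$P_nX^TXP_n=\lambda z_oz_o^T+\sum_jD_jf_jf_j^T=\Pi(\lambda z_oz_o^T)+\sum_j(D_j+c_j)f_jf_j^T,$$
where the $c_j$ depend only on $(\lambda,z)$. Replacing each $D_j+c_j$ by $D_j$ costs $O(1/L)$. The resulting procedure uses $(\lambda,z)$ only through $\Pi(\lambda z_oz_o^T)$. It defines $\mathcal K_p$, with output zero if the resulting matrix is not positive semidefinite. $\square$

**Proof of Theorem 2.3.** *(i)* We use a two-point argument with a rare perturbation, as is usual in heavy-tailed mean estimation (Devroye et al., 2016). Choose $t$ with $P(|z_1|>t)=1/(2n)$, and put $m=E\{z_1^2I(|z_1|>t)\}$. Then $n\tau_n\le t^2+nm\le3nm$. Let $\theta^2=\delta_0m<1$, and consider
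$$x_j=z_j(e_1+\theta e_2),\qquad x_j'=z_je_1+\theta z_j\{1-m^{-1}I(|z_j|>t)\}e_2 .$$
The first population has $\lambda_1=1+\theta^2$ and $\delta=0$. In the second, the two coordinates are uncorrelated and the second coordinate has variance at most $\theta^2(1/m-1)\le\delta_0$. Hence it has $\lambda_1=1$ and $\delta\le\delta_0$. In both, the first score is $z_j$.

The two samples coincide with probability at least $1/2$. On that event, $|T/\lambda_1-s_z^2|<\eta s_z^2$ can hold for both populations only if $(1+\theta^2)(1-\eta)<1+\eta$. This fails for $\eta=\theta^2/3\ge\delta_0\tau_n/9$, which proves (i).

*(ii)* Take $\lambda_1=1$ and $\eta=\min\{\delta,1\}$. Suppose that the expansion holds on some subsequence for all sequences $H$. It is then uniform in $H$, so it also holds for Haar-distributed $H$. In that case $T$ may be represented as $t_p(G,U)$, where $U$ is independent randomness and
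$$G=X^TX=zz^T+\sum_{k\ge2}\lambda_kw_kw_k^T,$$
with $z,w_2,\dots,w_p$ independent $N_n(0,I_n)$ vectors.

We shall transform these variables, sending $z$ to $z'$, so that $G$ is unchanged and the new law is contiguous to the old. The expansion then holds for both $z$ and $z'$, which forces
$$\|P_nz'\|^2-\|P_nz\|^2=o_p(\eta). \tag{A.7}$$
On a further subsequence, one of the following cases occurs.

*Case 1: $\lambda_2/\delta$ is bounded away from zero.* With $c=(1-\lambda_2/4)^{1/2}$, put $z'=cz+\lambda_2w_2/2$ and $w_2'=-z/2+cw_2$. This preserves $G$. The map is linear with determinant one and bounded entries, so contiguity holds. On the event $\{\|P_nz\|\ge1,\ \|w_2\|\le1/8\}$, which has a fixed positive probability,
$$\|P_nz'\|^2-\|P_nz\|^2=\lambda_2\big(-\|P_nz\|^2/4+c\,z^TP_nw_2+\lambda_2\|P_nw_2\|^2/4\big)\le-\lambda_2/10 .$$
This contradicts (A.7).

*Case 2: $\lambda_2/\delta\to0$.* Put $c_k=\lambda_k/\delta$ and $Y=\sum_{k\ge2}c_k(w_kw_k^T-I_n)$, so that $G=zz^T+\delta Y+\kappa I_n$. Since $\sum_kc_k^2=1$ and $\max_kc_k\to0$, the matrix $Y$ converges in distribution to a non-degenerate Gaussian law on the symmetric matrices.

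Fix $q>n(n+1)$. Once $\max_kc_k^2\le1/q$, concavity of the logarithm bounds the modulus of the characteristic function of $Y$ at a symmetric matrix $B$ by
$$\prod_{k\ge2}\det(I_n+4c_k^2B^2)^{-1/4}\le\prod_{k\ge2}(1+4c_k^2\|B\|_F^2)^{-1/4}\le(1+4\|B\|_F^2/q)^{-q/4}.$$
The right side is integrable. By Fourier inversion and Scheffé's lemma, $Y$ converges in total variation.

Put $z'=\sqrt{1+\eta}\,z$ and $Y'=Y-(\eta/\delta)zz^T$, which preserves $G$. On a subsequence where $\eta$ and $\eta/\delta$ converge, $(z',Y')$ converges in total variation to an absolutely continuous law. The total variation limit of $(z,Y)$ has a positive density, so contiguity holds. But the left side of (A.7) equals $\eta\|P_nz\|^2$, a contradiction.

*(iii)* Use (A.6) with $\lambda=1$. If the expansion held along all sequences, it would be uniform in $(\mu,H)$, and so would hold for the mixture in Lemma A.4. Let $a$ be an atom of $F$. For some $\eta>0$, both events
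$$\{z_1=\dots=z_n=a\}\quad\text{and}\quad\{z_2=\dots=z_n=a,\ |z_1-a|\ge\eta\}$$
have positive probability. On both, $z_o$ is a multiple of $f_1$, so $\Pi(z_oz_o^T)=0$. By Lemma A.4, the two conditional laws of $T$ are at total variation distance $o(1)$. However, $s_z^2=0$ on the first event and $s_z^2\ge\eta^2/n$ on the second. This is a contradiction. $\square$

**Proof of Theorem 2.4.** We reduce the problem to a scale family, and then apply Hunt–Stein averaging and the best equivariant estimator of Pitman (1939).

*Step 1: reduction.* For $n\ge5$, put $R=\|z_o\|^2$ and $\Theta=z_o/\|z_o\|$. For $n=4$, put $w_k=b_k^Tz$, $V_k=w_k^2-\frac13\sum_iw_i^2$, $R=\|V\|$ and $\Theta=V/R$. The $w_k$ are i.i.d. $N(0,1)$.

When $n=4$, the matrices $f_jf_j^T$ have constant diagonal $1/4$ in the basis $b_1,b_2,b_3$ of $\mathbf 1^\perp$. Their off-diagonal entries are $\frac14(1,1,1)$, $\frac14(-1,-1,1)$, $\frac14(-1,1,-1)$ and $\frac14(1,-1,-1)$. They therefore span the symmetric matrices with constant diagonal, so $\Pi(z_oz_o^T)=\sum_kV_kb_kb_k^T$.

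For every $n\ge4$, then, $\Pi(\lambda z_oz_o^T)$ is a function of $(\lambda R,\Theta)$. Define
$$m_i=m_i(\Theta)=E(R^i\mid\Theta),\qquad\gamma=E(m_1^2/m_2).$$

*Step 2: the lower bound $1/\gamma-1$.* Let $T$ be pivotal, with a limit $\mathcal L$ of mean one and finite variance. In (A.6) with $F=N(0,1)$, the convergence to $\mathcal L$ is uniform over $\mu$, $H$ and $|\log\lambda|\le K$, for each fixed $K$. Draw $(\mu,H)$ as in Lemma A.4, and draw $\log\lambda$ uniformly from $[-K,K]$. Let $K=K_p\to\infty$ so slowly that this convergence persists and the averaged error in Lemma A.4 tends to zero. Up to $o(1)$ in total variation, we may then write $T=t_p(\lambda R,\Theta,U)$ with independent randomness $U$.

The laws of $(\lambda R,R,\Theta)$ and $(\lambda,R,\Theta)$ differ in total variation by $E\min\{1,|\log R|/(2K)\}\to0$. Hence $RA_p$ converges in distribution to $\mathcal L$, where $A_p=t_p(\lambda,\Theta,U)/\lambda$ is conditionally independent of $R$ given $\Theta$.

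As $R>0$ almost surely, $A_p$ is tight. Let $(A,R,\Theta)$ be a subsequential limit in distribution of $(A_p,R,\Theta)$. For bounded continuous $f$ and $g$,
$$E\{f(A_p,\Theta)g(R)\}=E[f(A_p,\Theta)E\{g(R)\mid\Theta\}].$$
This identity passes to the limit, because the law of $\Theta$ is fixed and $E\{g(R)\mid\Theta\}$ is an $L^1$ limit of continuous functions of $\Theta$. Thus $A$ and $R$ are conditionally independent given $\Theta$, and $AR\sim\mathcal L$. The Cauchy–Schwarz inequality gives
$$1=\{E(Am_1)\}^2\le E(A^2m_2)\,\gamma=E\{(AR)^2\}\,\gamma. \tag{A.8}$$
So the variance of $\mathcal L$ is at least $1/\gamma-1$.

*Step 3: evaluation and attainment.* For $n\ge5$, $R\sim\chi^2_{n-1}$ is independent of $\Theta$. Hence $1/\gamma-1=2/(n-1)$, and Corollary 2.1 shows that $\check\lambda_1$ attains this value.

For $n=4$, substitute $w_k^2=R(\theta_k+t)$ in the density of three independent $\chi_1^2$ variables. The density of $(R,\theta,t)$ is proportional to
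$$R^{1/2}e^{-3Rt/2}\prod_k(\theta_k+t)^{-1/2},\qquad R>0,\quad t>-\min_k\theta_k .$$
Integrating over $R$ and $t$ shows that $\Theta$ has density proportional to $J_0$, that $m_1=J_1/J_0$, and that $m_2=5J_2/(3J_0)$. Therefore $1/\gamma=5\rho/3$. The strict Cauchy–Schwarz inequality $J_1^2<J_0J_2$ gives $\rho>1$.

Next,
$$\|Xb_k\|^2=\lambda_1w_k^2+\tfrac14\sum_j\|y_j\|^2+\lambda_1b_k^TWb_k,$$
so $\hat V/\lambda_1=V+O_p(\delta)$. The $J_r$ are finite and continuous wherever the entries of $\theta$ are distinct. Hence $T_4/\lambda_1$ converges in distribution to $Rm_1/(\gamma m_2)$, which has mean one and second moment $1/\gamma$.

Finally, let $S=\max_kV_k-\min_kV_k=\frac12\sum_{k<i}|w_k^2-w_i^2|$. Then $ES=6/\pi$ and $ES^2\le2ER^2=8$. Since $S/R$ is a function of $\Theta$, we may apply (A.8) to $A=S/(R\,ES)$. This gives $1/\gamma\le2\pi^2/9$. $\square$

**Proof of Theorem 3.1.** We have
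$$\mathrm{tr}(S_D)=\lambda_1s_z^2+\frac1n\sum_j\|y_j\|^2-\frac{\lambda_1\mathbf 1^TW\mathbf 1}{n(n-1)} .$$
Condition (C) gives $\lambda_1\delta/\kappa\to0$ and $(n\kappa)^{-1}\sum_j\|y_j\|^2=1+o_p(n^{-1/2})$. With (A.5) and Corollary 2.1, this yields $\check\kappa/\kappa=1+o_p(n^{-1/2})$.

With probability tending to one, $\check\lambda_1$ and $\check\kappa$ are positive. The event in the theorem is then
$$a\le\frac{(n-1)\check\lambda_1}{\lambda_1}\cdot\frac{\kappa}{\check\kappa}\le b .$$
The middle term equals $\|z_o\|^2+o_p(\sqrt n)$. The bound $C/\sqrt n$ on the density of $\chi^2_{n-1}$ completes the proof. $\square$
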